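# Robust Combinatorial Optimization via Concavity in the Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Bertsimas and Sim that a $0-1$ optimization problem on $n$ variables, with a linear cost subject to budgeted uncertainty, reduces to $n+1$ nominal problems. For a fixed solution, the worst-case cost is a concave piecewise linear function of the budget. Its pieces are exactly the $n+1$ nominal objectives, and such a function is the minimum of its pieces. The proof contains one calculation and uses no duality, no positive parts and no case analysis. It applies to integer and fractional budgets alike. We also recover the bound of Lee and Kwon for integer budgets, and the transfer of approximation guarantees that hold for all $n+1$ nominal problems.

## 1 Introduction

Protecting a solution against uncertain costs often turns an easy combinatorial problem into an NP-hard one (see Kouvelis and Yu [4]). Budgeted uncertainty, in which at most $\Gamma$ cost coefficients may rise above their nominal values, is the best known exception. The central theorem of Bertsimas and Sim [2, Theorem 3] states that in this model the robust version of any $0-1$ problem on $n$ variables reduces to $n+1$ problems of the nominal type. Álvarez-Miranda et al. [1] lowered this number for integer budgets, and Lee and Kwon [5] brought it down to $\lceil (n-\Gamma)/2\rceil+1$.

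We know of two kinds of proof of the theorem: (a) by duality, and (b) by direct verification.

Bertsimas and Sim [2] write the worst case as a linear program and pass to its dual. They eliminate all dual variables but one, linearize the resulting positive parts, and minimize over the remaining variable interval by interval. The first steps can be replaced by the threshold formula for a sum of largest entries (Ogryczak and Tamir [7]; see also Rockafellar and Uryasev [9]), but that formula then carries most of the work.

The simplest proof known to us, and the closest to ours, is the direct verification of Raith et al. [8, Section 2.1.1]. They take the $n+1$ nominal objectives as given. A chain of inequalities involving positive parts shows that each objective bounds the worst-case cost from above. Two further calculations show that one of the bounds is attained, according to whether the solution has fewer than $\Gamma$ elements or at least $\Gamma$.

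Both proofs hold the budget fixed. We let it vary, which has the following consequences:

(a) A single calculation of the worst-case cost produces all $n+1$ nominal objectives, so they need not be known in advance.

(b) The upper bounds follow from concavity, and no index has to be chosen to show that one of them is attained.

(c) Fractional budgets are covered by the same argument. The bound of Lee and Kwon reduces to the observation that a vertex of a polygon lies on two consecutive sides.

The theorems below are known, and our contribution is the proof of Theorem 1. Its ingredients are classical. The calculation is the greedy rule of Dantzig [3] for the continuous knapsack problem. The concave function is an unnormalized Lorenz curve with the entries in decreasing order, and Ogryczak and Ruszczyński [6] relate such curves to threshold formulas by conjugacy. Concavity in the budget is also familiar in robust optimization: Tan and Gao [10], for example, exploit it after deriving a decomposition by duality. We are not aware of an earlier proof that obtains the decomposition from the concavity.

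**Structure of the paper.** Section 2 states the problem. Section 3 proves the theorem, compares the proof with the earlier ones, and derives the bound of Lee and Kwon. Section 4 treats approximation algorithms, and Section 5 concludes. None of the proofs relies on a cited result.

## 2 Formulation of the Robust Problem

Let $N=\{1,\dots,n\}$, let $X\subseteq\{0,1\}^n$ be nonempty, and let $\boldsymbol c\in\mathbb R^n$. A *nominal problem* is the minimization of a linear function over $X$.

**Model of Cost Uncertainty:** The cost of item $j$ lies in $[c_j,c_j+d_j]$. We number the items, and define $d_{n+1}$, so that
$$d_1\ge d_2\ge\dots\ge d_n\ge d_{n+1}=0.$$
For $\boldsymbol x\in\{0,1\}^n$ and an integer budget $t\ge0$, the worst-case increase in cost is
$$\beta(\boldsymbol x,t)=\max_{S\subseteq N,\ |S|\le t}\ \sum_{j\in S}d_jx_j. \tag{1}$$
Between consecutive integers we extend $\beta(\boldsymbol x,\cdot)$ linearly. This is the usual meaning of a fractional budget [2, Section 2.1]: $\lfloor t\rfloor$ coefficients may deviate fully, and one more by the fraction $t-\lfloor t\rfloor$.

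The robust problem with budget $\Gamma\ge0$ is
$$Z^*=\min_{\boldsymbol x\in X}\big(\boldsymbol c'\boldsymbol x+\beta(\boldsymbol x,\Gamma)\big). \tag{2}$$
For integer $\Gamma$, this is Problem (14) of [2].

## 3 Reduction to Nominal Problems

For $l=1,\dots,n+1$, let
$$g_l(\boldsymbol x,t)=t\,d_l+\sum_{j<l}(d_j-d_l)x_j,\qquad G^l=\min_{\boldsymbol x\in X}\big(\boldsymbol c'\boldsymbol x+g_l(\boldsymbol x,\Gamma)\big). \tag{3}$$
Apart from the constant $\Gamma d_l$, each $G^l$ is the value of a nominal problem. These are the numbers $G^l$ of [2], where the sum also includes the vanishing term $j=l$.

### 3.1 The Main Theorem

**Theorem 1** *(Bertsimas and Sim [2]) For every $\Gamma\ge0$,*
$$Z^*=\min_{l=1,\dots,n+1}G^l.$$
*If $l$ attains this minimum, then every $\boldsymbol x\in X$ that attains $G^l$ is optimal for Problem (2).*

**Proof:** Fix $\boldsymbol x\in\{0,1\}^n$ and let $s_l=x_1+\dots+x_l$, with $s_0=0$. These numbers cut the budget axis into consecutive intervals
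$$I_1=[s_0,s_1],\quad\dots,\quad I_n=[s_{n-1},s_n],\quad I_{n+1}=[s_n,\infty),$$
some of which may be single points. Since the deviations are sorted, the worst case spends its budget on the items of $\boldsymbol x$ in index order. For $t\in I_l$, it spends $s_{l-1}$ units on the items before $l$ and gains $d_l$ per unit on the rest:
$$\beta(\boldsymbol x,t)=\sum_{j<l}d_jx_j+d_l\,(t-s_{l-1})=g_l(\boldsymbol x,t),\qquad t\in I_l. \tag{4}$$
The slopes $d_l$ are nonincreasing, so $\beta(\boldsymbol x,\cdot)$ is concave and lies on or below each of these lines. (Indeed, $g_l-\beta$ is zero on $I_l$, nonincreasing before it and nondecreasing after it.) Hence
$$\beta(\boldsymbol x,t)=\min_{l=1,\dots,n+1}g_l(\boldsymbol x,t),\qquad t\ge0. \tag{5}$$
Problem (2) is therefore the minimization of $\boldsymbol c'\boldsymbol x+g_l(\boldsymbol x,\Gamma)$ over all pairs $(\boldsymbol x,l)$ with $\boldsymbol x\in X$. Minimizing over $\boldsymbol x$ first gives both assertions. ■

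As an illustration, take $\boldsymbol d=(5,3,2)$ and $\boldsymbol x=(1,0,1)$. The four lines are $5t$, $3t+2$, $2t+3$ and $7$. They coincide with $\beta(\boldsymbol x,t)$ on $[0,1]$, $\{1\}$, $[1,2]$ and $[2,\infty)$, respectively.

**Remarks:**

(a) The proof in [2] needs integrality of the inner linear program, strong duality, the identity $\max(d_jx_j-\theta,0)=\max(d_j-\theta,0)\,x_j$, and a reduction of the dual variable $\theta$ to finitely many values. None of these steps occurs above.

(b) The proof in [8] is already elementary and short, so the gain over it is more in structure than in length. It shares our first step, the greedy description of the worst case, and our last step, the exchange of two minimizations. In between it makes three calculations: the chain of inequalities and the two cases of equality. Both equalities are instances of Eq. (4). Once Eq. (4) is written for all budgets, the chain of inequalities is no longer needed.

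(c) Ties among the $d_j$, zero deviations, the budget $\Gamma=0$, fractional budgets and solutions with fewer than $\Gamma$ items require no separate treatment.

(d) The assumption $\boldsymbol x\in\{0,1\}^n$ enters in Eq. (4). It guarantees that one ordering of the items sorts the nonzero terms $d_jx_j$ for every $\boldsymbol x$, and that item $l$ absorbs exactly $x_l$ units of budget.

Theorem 1 justifies the algorithm of [2].

**Algorithm A**

1. For each $l=1,\dots,n+1$, compute $G^l$ and a solution $\boldsymbol x^l$ that attains it.
2. Return an $\boldsymbol x^l$ for which $G^l$ is smallest.

If $d_l=d_{l+1}$, then $g_l=g_{l+1}$. Thus $f+1$ nominal problems suffice when $d_1,\dots,d_n$ take $f$ distinct values. In particular, Problem (2) is polynomially solvable whenever the nominal problems in Eq. (3) are.

### 3.2 Integer Budgets

Unless it lies in $I_{n+1}$, a positive integer budget is a common endpoint of two consecutive intervals $I_l$. Every second line can therefore be discarded. This is also the reason for the reduction in [8, Lemma 17], where the equality of two consecutive objectives takes a further calculation.

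**Theorem 2** *(Lee and Kwon [5]) Let $\Gamma\in\{0,1,\dots,n\}$ and*
$$L=\big(\{\Gamma+1,\Gamma+3,\Gamma+5,\dots\}\cap N\big)\cup\{n+1\}.$$
*Then $Z^*=\min_{l\in L}G^l$, so $|L|=\lceil(n-\Gamma)/2\rceil+1$ nominal problems suffice.*

**Proof:** By Eqs. (4) and (5), it is enough to find, for each $\boldsymbol x$, an index $l\in L$ with $\Gamma\in I_l$. If $s_n\le\Gamma$, take $l=n+1$. Otherwise, since $s_0,s_1,\dots,s_n$ rises from zero in steps of zero or one, we have $s_p=\Gamma$ for some $p$ with $\Gamma\le p<n$. Take $l=p+1$ if $p-\Gamma$ is even, and $l=p$ if it is odd. Then $l\in L$, and $s_p$ is an endpoint of $I_l$. ■

## 4 Approximation Algorithms

Eq. (5) also supplies everything needed for the approximation theorem of [2, Theorem 4]. We include the deduction, which is that of Bertsimas and Sim, for completeness.

**Theorem 3** *(Bertsimas and Sim [2]) Let $\Gamma\ge0$ and $\alpha\ge1$. Suppose that for each $l=1,\dots,n+1$ we have an $\alpha$-approximate solution $\boldsymbol x^l\in X$ of the $l$th nominal problem, that is,*
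$$\boldsymbol c'\boldsymbol x^l+\sum_{j<l}(d_j-d_l)x^l_j\le\alpha\,(G^l-\Gamma d_l).$$
*Then*
$$\min_{l=1,\dots,n+1}\big(\boldsymbol c'\boldsymbol x^l+\beta(\boldsymbol x^l,\Gamma)\big)\le\alpha Z^*.$$

**Proof:** By Theorem 1, there is an $l$ with $G^l=Z^*$. Using Eq. (5) and $\Gamma d_l\ge0$, we obtain
$$\boldsymbol c'\boldsymbol x^l+\beta(\boldsymbol x^l,\Gamma)\le\boldsymbol c'\boldsymbol x^l+g_l(\boldsymbol x^l,\Gamma)\le\alpha(G^l-\Gamma d_l)+\Gamma d_l\le\alpha Z^*.$$
■

## 5 Conclusions

For a fixed $0-1$ solution, the $n+1$ objectives of Bertsimas and Sim are the sides, some reduced to a point, of the concave polygon that the worst-case cost traces as the budget grows. This observation proves their theorem and explains the form of the objectives. It also shows why every second objective is redundant when the budget is an integer.

## References

[1] Álvarez-Miranda, E., Ljubić, I., Toth, P. (2013): A note on the Bertsimas & Sim algorithm for robust combinatorial optimization problems. *4OR* 11, 349–360.

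[2] Bertsimas, D., Sim, M. (2003): Robust discrete optimization and network flows. *Math. Prog.* 98, 49–71.

[3] Dantzig, G. B. (1957): Discrete-variable extremum problems. *Oper. Res.* 5, 266–288.

[4] Kouvelis, P., Yu, G. (1997): Robust discrete optimization and its applications. *Kluwer Academic Publishers*, Norwell, MA.

[5] Lee, T., Kwon, C. (2014): A short note on the robust combinatorial optimization problems with cardinality constrained uncertainty. *4OR* 12, 373–378.

[6] Ogryczak, W., Ruszczyński, A. (2002): Dual stochastic dominance and related mean-risk models. *SIAM J. Optim.* 13, 60–78.

[7] Ogryczak, W., Tamir, A. (2003): Minimizing the sum of the $k$ largest functions in linear time. *Inform. Process. Lett.* 85, 117–122.

[8] Raith, A., Schmidt, M., Schöbel, A., Thom, L. (2018): Multi-objective minmax robust combinatorial optimization with cardinality-constrained uncertainty. *European J. Oper. Res.* 267, 628–642. Section and lemma numbers refer to arXiv:1701.06317.

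[9] Rockafellar, R. T., Uryasev, S. (2000): Optimization of conditional value-at-risk. *J. Risk* 2, 21–41.

[10] Tan, X., Gao, C. (2026): Joint parameter decomposition and exact algorithms for min–max–min robust combinatorial optimization under budgeted uncertainty. arXiv:2612.32152.
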